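\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}

\title{Irreducible Pseudocodewords Can Require Covers of Linear Degree Even When LP Decoding Is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a binary code with a cycle-free Tanner graph, a parity-check matrix makes linear programming (LP) decoding exact if and only if all of its pseudocodewords are sums of codewords. We determine how far this equivalence extends to cycle-free graphs whose constraints are longer local codes. It holds when every local code is a single parity check or has length at most 14. With local codes of length at most 15, we construct sparse exact matrices with $n$ columns that have $2^{\Omega(n\log n)}$ irreducible pseudocodewords, each requiring a graph cover of degree $\Omega(n)$. Both orders of growth are the largest possible for an exact matrix. The same method shows that the Hilbert basis of the circuit cone of a cyclically 4-edge-connected cubic graph, taken in the lattice of Eulerian weights, can have entries linear in the number of vertices. We also prove that irreducibility of a $\{1,2\}$-valued weight on a cubic graph is coNP-complete.
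\end{abstract}

\section{Introduction}

Linear programming (LP) decoding \cite{FWK} and iterative decoding work on a parity-check matrix, and their behavior depends on which matrix is chosen for the code. Much of this dependence is described by the pseudocodewords, the integer vectors obtained from codewords of finite covers of the Tanner graph \cite{KLVW}. The pseudocodewords form a semigroup, which is generated by its irreducible elements \cite{KS,KM}. Kelley and Sridhara \cite{KS} call the largest entry of an irreducible pseudocodeword the \textit{$t$-value}, and use it to bound the degree of the covers needed to produce all the generators. They record that $t=1$ for trees, and that $t\leq2$ when every bit node has degree two.

There are two natural ways for a matrix to be free of pseudocodewords. We call it \textit{exact} if every pseudocodeword is a nonnegative real combination of codewords. This says that LP decoding is maximum-likelihood decoding for every cost vector. Kositwattanarerk \cite{Ko} calls it \textit{geometrically perfect} if the coefficients can be taken to be integers, which says that $t\leq1$. For a code with a cycle-free Tanner graph, and with identically zero coordinates set aside, it is shown in \cite{Ko} that the geometrically perfect matrices are those that contain a cycle-free representation of the code. The pseudocodeword built there for any other matrix lies outside the real cone of the codewords. Thus the two notions agree for these codes.

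In \cite[Section 2]{Ko} the excluded-minor criterion for exactness \cite{Se81,BG,Ka} is also quoted as a criterion for the integer notion. In general, however, the two differ. Seymour \cite{Se79} found a weight on the Petersen graph, with entries 1 and 2, that has even sum on every cut and is a real but not an integer nonnegative combination of circuits. Alspach, Goddyn and Zhang \cite{AGZ} for graphs, and Fu and Goddyn \cite{FG} for binary codes, proved that the Petersen graph is the only additional excluded minor. These theorems decide when an exact matrix has $t>1$, but not how large $t$ can then be. This is a question about the Hilbert basis of a circuit cone; see the survey \cite{Go}, and \cite{GHD} for cut cones. We know of no earlier exact matrix with $t>2$. For graphs, the bound $t\leq2$ would say the following, where the admissible weights are the pseudocodewords of the matrix of all cuts:
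\begin{equation}\label{eq:conj}
\textit{every admissible weight is a sum of admissible $\{0,1,2\}$-valued weights.}
\end{equation}
We recall \eqref{eq:conj} as a conjecture attributed to Seymour in the literature on circuit covers \cite{Zh}. That attribution is from memory, and nothing below depends on it.

In this paper, we find where the agreement between the two notions ends and how large the gap becomes. We keep the graph cycle-free and let its constraints be arbitrary binary linear codes, as in \cite{Ta}. If each local code is a single parity check or has length at most 14, then every exact matrix is geometrically perfect. This is a short consequence of \cite{FG}. Our main result is that at length 15 the $t$-value of an exact matrix can be linear in the block length $n$, and the number of irreducible pseudocodewords can be $2^{\Omega(n\log n)}$. The matrices have $n-1$ rows, row weights at most 5 and column weights at most 6. A standard argument gives matching upper bounds. A second construction shows that \eqref{eq:conj} is false, even for cyclically 4-edge-connected cubic graphs and even when 2 is replaced by any constant.

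Section 2 collects definitions and the theorems that we cite. Section 3 contains the upper bounds and the main result, Theorem \ref{th:main}. Section 4 treats cubic graphs and the complexity of testing irreducibility. Examples are given in Section 5.

\section{Preliminaries}

All codes are binary and linear, and codewords are also regarded as $0/1$ vectors in $\mathbb{R}^n$. We write $\cone(C)$ for the set of nonnegative real combinations of the words of $C$. Sums of vectors are taken over $\mathbb{R}$. The entries of a vector $\mathbf{v}$ are written $v(i)$, and $v(D)=\sum_{i\in D}v(i)$.

Let $H\in\mathbb{F}_2^{r\times n}$ have null space $C$. We identify a row of $H$ with its support and call it a \textit{check}. The Tanner graph of $H$ joins each check to the bits that it contains. An \textit{$M$-cover} has $M$ copies of each node, with a perfect matching between the copies of any two adjacent nodes. Given a codeword of a cover, count for each bit the copies that have value 1. The resulting vector is a \textit{pseudocodeword}, and $PC(H)$ is the set of all pseudocodewords. The \textit{fundamental cone} is
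\[K(H)=\{\mathbf{v}\in\mathbb{R}_{\geq0}^n\mid v(i)\leq v(D\setminus\{i\})\textrm{ for every check }D\textrm{ and every }i\in D\}.\]

\begin{theorem}[{\cite[Theorem 4.4]{KLVW}}]\label{th:klvw}
$PC(H)=\{\p\in\mathbb{Z}^n\cap K(H)\mid \p\bmod2\in C\}$.
\end{theorem}

\begin{definition}
The matrix $H$ is \textit{exact} if $K(H)=\cone(C)$. It is \textit{geometrically perfect} if every pseudocodeword is a sum of codewords.
\end{definition}

We use the second term in the sense of \cite{Ko}. In \cite{Ka} it refers to a code that has an exact matrix. A geometrically perfect matrix is exact, since every rational point of $K(H)$ has a positive multiple in $PC(H)$. If $H$ is exact, then
\begin{equation}\label{eq:exact}
PC(H)=\{\p\in\mathbb{Z}^n\cap\cone(C)\mid \p\bmod2\in C\}.
\end{equation}
So all exact matrices of $C$ have the same pseudocodewords. The vectors on the right of \eqref{eq:exact} are pseudocodewords of every parity-check matrix of $C$, and no redundant rows can remove them.

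To explain the name, let $Q(H)$ be the polytope of the LP decoder, which generates the cone $K(H)$. If $Q(H)=\conv(C)$, then $H$ is exact. Conversely, let $H$ be exact and let $\mathbf{c}$ be a codeword minimizing a given linear cost. The map that replaces $v(i)$ by $1-v(i)$ on the support of $\mathbf{c}$ preserves both polytopes, so we may assume $\mathbf{c}=\mathbf{0}$. The cost is then nonnegative on $\cone(C)=K(H)\supseteq Q(H)$. Hence every cost has the same minimum on the two polytopes, and $Q(H)=\conv(C)$.

\begin{definition}
A nonzero pseudocodeword is \textit{irreducible} if it is not the sum of two nonzero pseudocodewords. We let $t(H)$ be the largest entry of an irreducible pseudocodeword, and $\mu(H)$ the least $M$ such that each irreducible pseudocodeword arises from an $M$-cover. Both are 0 if $PC(H)=\{\mathbf{0}\}$.
\end{definition}

An $M$-cover yields entries of at most $M$, so $\mu(H)\geq t(H)$. A $0/1$ pseudocodeword is a codeword, so $H$ is geometrically perfect if and only if $t(H)\leq1$.

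For a graph $G$ and a vertex set $X$, the \textit{cut} $\delta(X)$ is the set of edges with exactly one end in $X$. Let $H(G)$ be the matrix whose checks are all the cuts. Its null space is the cycle code $C(G)$, and its pseudocodewords are called \textit{admissible weights}. Thus a nonnegative integer weight $\p$ is admissible if its sum at each vertex is even and $p(e)\leq p(D\setminus\{e\})$ for every cut $D$ and every $e\in D$. A \textit{minor} of a code is obtained by puncturing, shortening and permuting coordinates. The next theorem restates three published results in this language. In it, $\mathcal{H}_7^\perp$ is the $[7,3]$ simplex code, $R_{10}$ is the $[10,5]$ cycle space of the matroid of that name, and $P$ is the Petersen graph.

\begin{theorem}\label{th:known}
\leavevmode
\begin{enumerate}[label=\textit{\roman*)}]
\item \textup{\cite{Se79}} The matrix $H(G)$ is exact for every graph $G$.
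\item \textup{\cite{Se81}} A code has an exact parity-check matrix if and only if it has none of $\mathcal{H}_7^\perp$, $R_{10}$, $C(K_5)^\perp$ as a minor.
\item \textup{\cite{FG}} If a code has none of $\mathcal{H}_7^\perp$, $R_{10}$, $C(K_5)^\perp$, $C(P)$ as a minor, then the matrix of all its dual codewords is geometrically perfect.
\end{enumerate}
\end{theorem}

By \textit{i)}, the irreducible admissible weights of $G$ form the Hilbert basis of its circuit cone in the lattice of Eulerian weights, that is, of integer weights with even sum at each vertex.

\section{Irreducible Pseudocodewords of an Exact Matrix}

We begin with the class of codes to be studied.

\begin{definition}
Let $I_1,\ldots,I_J$ be sets with union $\{1,\ldots,n\}$ such that each $I_j$ has at most one element in $I_1\cup\cdots\cup I_{j-1}$. Let $L_j$ be a code with coordinate set $I_j$. The code
\[C=\{\mathbf{c}\in\mathbb{F}_2^n\mid \mathbf{c}|_{I_j}\in L_j\textrm{ for all }j\}\]
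is a \textit{tree of the local codes} $L_1,\ldots,L_J$.
\end{definition}

The codes of \cite{Ko} are those in which every local code is a single parity-check code or one unconstrained bit.

\begin{lemma}\label{lem:glue}
Let $C$ be a tree of the local codes $L_1,\ldots,L_J$, and let $R$ be $\mathbb{Z}_{\geq0}$ or $\mathbb{R}_{\geq0}$. If $\mathbf{v}|_{I_j}$ is an $R$-combination of words of $L_j$ for every $j$, then $\mathbf{v}$ is an $R$-combination of words of $C$.
\end{lemma}

\begin{proof}
By induction it suffices to treat $J=2$. Write $\mathbf{v}|_{I_1}=\sum\alpha_{\mathbf{c}}\mathbf{c}$ and $\mathbf{v}|_{I_2}=\sum\beta_{\mathbf{c}'}\mathbf{c}'$. A local word that vanishes on $I_1\cap I_2$ extends by zeros to a word of $C$. This finishes the proof unless $I_1\cap I_2=\{i\}$. In that case the coefficients of the words with a 1 in position $i$ add up to $v(i)$ on each side. Hence there are $\lambda_{\mathbf{c}\mathbf{c}'}\in R$, indexed by pairs of such words, with row sums $\alpha_{\mathbf{c}}$ and column sums $\beta_{\mathbf{c}'}$. Each pair merges into a word of $C$, which we take with coefficient $\lambda_{\mathbf{c}\mathbf{c}'}$.
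\end{proof}

\begin{proposition}\label{prop:fourteen}
Let $C$ be a tree of local codes, each of which is a single parity-check code or has length at most 14. Then every exact parity-check matrix of $C$ is geometrically perfect.
\end{proposition}

\begin{proof}
Let $H$ be exact and $\p\in PC(H)$. Let $C_j\subseteq L_j$ be the code $C$ punctured to $I_j$. By \eqref{eq:exact}, $\p|_{I_j}$ lies in $\cone(C_j)$ and reduces modulo 2 to a word of $C_j$. It is therefore a pseudocodeword of every parity-check matrix of $C_j$ or of $L_j$.

If $L_j$ is defined by a single check, then every cover of its Tanner graph consists of disjoint copies, so $\p|_{I_j}$ is a sum of words of $L_j$. Otherwise $C_j$ is too short to have $C(P)$ as a minor. It has none of the other three excluded minors, by Theorem \ref{th:known}\,\textit{ii)} applied to $C$. By Theorem \ref{th:known}\,\textit{iii)}, $\p|_{I_j}$ is again a sum of words of $L_j$. Now apply Lemma \ref{lem:glue}.
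\end{proof}

Next we bound the irreducible pseudocodewords of any exact matrix. The bound on $t$ is the usual argument for Hilbert bases \cite[Section 16.4]{Sc}. A bound on $\mu$ that also involves the check degrees is given in \cite{KS}.

\begin{proposition}\label{prop:upper}
If $H$ is exact and has $n$ columns, then $t(H)\leq n$ and $\mu(H)\leq 3n/2$. In particular, $H$ has at most $(n+1)^n$ irreducible pseudocodewords.
\end{proposition}

\begin{proof}
Let $\p$ be irreducible. By Carath\'eodory's theorem, $\p=\sum\lambda_i\mathbf{c}_i$ with at most $n$ nonzero codewords $\mathbf{c}_i$ and with $\lambda_i>0$. If some $\lambda_i\geq1$, then $\p-\mathbf{c}_i\in PC(H)$ by \eqref{eq:exact}, and so $\p=\mathbf{c}_i$. Otherwise every entry of $\p$ is less than $n$. Thus $t(H)\leq n$.

Let $M=\lfloor3n/2\rfloor$ and let $D$ be a check. Since $\p$ comes from a cover, $\p|_D$ is a sum of words of even weight, and hence of words of weight 2. These are the edges of a loopless multigraph on $D$ with degrees $p(i)\leq n$. By Shannon's theorem \cite{Sh}, its edges can be partitioned into $M$ possibly empty matchings. So $\p|_D$ is a sum of exactly $M$ words of even weight. Assign these words to $M$ copies of the check. For each bit $i$, take $M$ copies and give $p(i)$ of them the value 1. For each $i\in D$, match the copies of $D$ with the copies of $i$ so that the values agree. Doing this for every check gives an $M$-cover that realizes $\p$.
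\end{proof}

To prove that a vector is irreducible, we follow the inequalities that it satisfies with equality, as is done in \cite{Se79,AGZ}.

\begin{definition}
A \textit{part} of $\p\in PC(H)$ is a vector $\q$ such that $\q$ and $\p-\q$ both lie in $PC(H)$. A check $D$ is \textit{tight at $i\in D$} for a vector $\mathbf{v}$ if $v(i)=v(D\setminus\{i\})$.
\end{definition}

Thus a nonzero $\p$ is irreducible if and only if its only parts are $\mathbf{0}$ and $\p$.

\begin{lemma}\label{lem:tight}
If a check of $H$ is tight at $i$ for $\p$, then it is tight at $i$ for every part of $\p$.
\end{lemma}

\begin{proof}
The linear form $v(D\setminus\{i\})-v(i)$ is nonnegative at $\q$ and at $\p-\q$, and vanishes at their sum.
\end{proof}

\begin{lemma}\label{lem:bridgeless}
A $\{0,1,2\}$-valued weight $\p$ on a graph is admissible if its sum at each vertex is even and every edge of its support lies on a cycle of its support.
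\end{lemma}

\begin{proof}
Let $D$ be a cut and let $e\in D$ have positive weight. A cycle of the support through $e$ meets $D$ again, so $p(D\setminus\{e\})>0$. Also $p(D)$ is even, so $p(D\setminus\{e\})$ has the parity of $p(e)\in\{1,2\}$. Hence $p(D\setminus\{e\})\geq p(e)$.
\end{proof}

Label the Petersen graph $P$ with vertices $x_i,y_i$, edges $x_ix_{i+1}$ and $y_iy_{i+2}$, and \textit{spokes} $s_i=x_iy_i$, for $i\in\mathbb{Z}_5$. Seymour's weight $\w$ is 2 on the spokes and 1 elsewhere. Let $\mathbf{d}_0$ be the weight that is 2 on $s_0$, is 1 on the two 5-cycles
\[x_0x_1y_1y_4x_4\quad\textrm{and}\quad y_0y_2x_2x_3y_3,\]
and is 0 elsewhere. Let $\mathbf{d}_i$ be obtained by adding $i$ to all indices. So $\mathbf{d}_i$ is supported on two disjoint 5-cycles joined by $s_i$, and each other spoke lies on one of these cycles.

\begin{lemma}\label{lem:petersen}
Let $\q$ be an integer weight on $P$ with $\mathbf{0}\leq\q\leq\w$. Suppose that at each vertex the value of the spoke is the sum of the other two values. Then $\q$ or $\w-\q$ is one of $\mathbf{0},\mathbf{d}_0,\ldots,\mathbf{d}_4$. Consequently, $\w$ is an irreducible admissible weight.
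\end{lemma}

\begin{proof}
Define two simple graphs on $\mathbb{Z}_5$ by $A=\{ij\mid q(x_ix_j)=1\}$ and $B=\{ij\mid q(y_iy_j)=1\}$. They have no common edge, and vertex $i$ has degree $q(s_i)$ in each. After replacing $\q$ by $\w-\q$ if necessary, $|A|\leq2$. If $A$ is empty, then $\q=\mathbf{0}$. If $A$ is one edge or two adjacent edges, then it is determined by its degrees, so $A=B$, which is impossible. Otherwise we may rotate so that $A=\{12,34\}$. Then $B$ is a perfect matching of $\{1,2,3,4\}$ contained in $\{13,24,14\}$. Hence $B=\{13,24\}$ and $\w-\q=\mathbf{d}_0$.

The weight $\w$ is admissible by Lemma \ref{lem:bridgeless}, and its parts satisfy the hypothesis by Lemma \ref{lem:tight}. No $\mathbf{d}_i$ is admissible, since $s_i$ is the only edge of positive weight leaving either of its 5-cycles. So the only parts are $\mathbf{0}$ and $\w$.
\end{proof}

Thus a spoke is a bit of value 2 that a part can never split as $1+1$. We will use it to tie two bits of value 1 together. First we need small exact matrices for the local codes.

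\begin{lemma}\label{lem:small}
The vertex-edge incidence matrix of $K_4$ is exact. The code $C(P)$ has an exact $16\times15$ parity-check matrix $H_P$ with row weights at most 5 and column weights 4.
\end{lemma}

\begin{proof}
Suppose that $\mathbf{v}\geq\mathbf{0}$ satisfies the inequalities of the single-vertex cuts, that $X$ induces a forest, and that $e\in\delta(X)$. Root the component of the forest that meets $e$ at the end of $e$. Working up from the leaves, the value of the edge from a vertex to its parent is at most the total value of the edges of $\delta(X)$ at that vertex and its descendants. The inequality at the root then gives $v(e)\leq v(\delta(X)\setminus\{e\})$.

By Theorem \ref{th:known}\,\textit{i)}, we therefore get an exact matrix by taking the single-vertex cuts and the cuts with a cycle on each side. In $K_4$ there is no cut of the second kind. The graph $P$ has girth 5, and its twelve 5-cycles form six complementary pairs. So it has six such cuts, each with five edges. By edge-transitivity, each edge lies in two of them.
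\end{proof}

\begin{theorem}\label{th:main}
Let $m\geq1$ and $n=21m+1$. There is a code $C_m$ of length $n$ with the following properties.
\begin{enumerate}[label=\textit{\roman*)}]
\item It is a tree of local codes of length at most 15.
\item It has an exact parity-check matrix $H_m$ with $n-1$ rows, row weights at most 5 and column weights at most 6.
\item Every exact parity-check matrix $H$ of $C_m$ has at least $(m+2)!/2$ irreducible pseudocodewords with an entry equal to $m+1$. In particular, $\mu(H)\geq t(H)\geq m+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with one bit $h_1$. For $k=1,\ldots,m$, stage $k$ adds three local codes, in the following order.
\begin{itemize}
\item On $h_k$ and five new bits $h_{k+1},a_k,b_k,g_k,z_k$, impose the checks
\[\{h_k,b_k,z_k\},\quad\{g_k,a_k,b_k\},\quad\{h_{k+1},h_k,a_k\},\quad\{h_{k+1},g_k,z_k\}.\]
Each bit lies in two of these checks and any two checks share one bit, so this is the incidence matrix of $K_4$.
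\item On $g_k$ and 14 new bits, impose a copy of $H_P$ in which $g_k$ is the spoke $s_0$.
\item On $h_{k+1}$ and two new bits, impose the check $\{h_{k+1},e_k,e_k'\}$.
\end{itemize}
Let $H_m$ be the resulting matrix and $C_m$ its null space. Each local code shares at most one bit with the earlier ones, which proves \textit{i)}.

Each stage adds 21 bits and 21 checks. The bit $g_k$ lies in six checks, and every other bit lies in at most five. The three local matrices are exact, the first two by Lemma \ref{lem:small} and the third because its Tanner graph is a tree. By Lemma \ref{lem:glue} with $R=\mathbb{R}_{\geq0}$, the matrix $H_m$ is exact. This proves \textit{ii)}.

By \eqref{eq:exact}, it is enough to prove \textit{iii)} for $H_m$. Choose integers $j_k$ with $0\leq j_k\leq k+1$ for $k=1,\ldots,m$. Let $\p$ equal $\w$ on every copy of $P$, so that $p(g_k)=2$. Put $p(h_k)=k$ for $1\leq k\leq m+1$, and
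\[p(a_k)=p(b_k)=1,\quad p(z_k)=k-1,\quad p(e_k)=j_k,\quad p(e_k')=k+1-j_k.\]
Each of the five checks displayed in stage $k$ is tight for $\p$ at the bit listed first. In particular, its sum is even and its inequalities hold. Also $\w\in PC(H_P)$. Hence $\p\in PC(H_m)$ by Theorem \ref{th:klvw}.

Let $\q$ be a part of $\p$. Since $p(h_1)=1$, we may replace $\q$ by $\p-\q$ and assume that $q(h_1)=0$. We claim that if $q(h_k)=0$, then $\q$ vanishes on all of stage $k$. By Lemma \ref{lem:tight},
\[q(b_k)+q(z_k)=q(h_k)=0\quad\textrm{and}\quad q(g_k)=q(a_k)+q(b_k)=q(a_k)\leq1.\]
The restriction of $\q$ to the $k$th copy of $P$ is a part of $\w$ with respect to $H_P$. By \eqref{eq:exact}, $H_P$ and $H(P)$ have the same pseudocodewords, so this restriction is $\mathbf{0}$ or $\w$ by Lemma \ref{lem:petersen}. Since $q(g_k)\neq2$, it is $\mathbf{0}$. Hence $q(a_k)=q(g_k)=0$. Using Lemma \ref{lem:tight} again,
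\[q(e_k)+q(e_k')=q(h_{k+1})=q(h_k)+q(a_k)=0.\]
This proves the claim, and induction on $k$ gives $\q=\mathbf{0}$.

So $\p$ is irreducible, and $p(h_{m+1})=m+1$. There are $\prod_{k=1}^m(k+2)=(m+2)!/2$ choices of $j_1,\ldots,j_m$, and they give distinct vectors.
\end{proof}

Appending unconstrained bits preserves exactness and irreducibility. Proposition \ref{prop:upper} and Theorem \ref{th:main} therefore give the following.

\begin{corollary}
Among exact binary matrices with $n$ columns, the largest values of $t(H)$ and of $\mu(H)$ are $\Theta(n)$, and the largest number of irreducible pseudocodewords is $2^{\Theta(n\log n)}$.
\end{corollary}

\section{Cycle Codes of Cubic Graphs}

The codes $C_m$ fall apart at single bits. We now show that large irreducible entries also occur in cubic graphs with no small nontrivial cut. Say that a graph has \textit{property $(*)$} if, whenever $X$ is a nonempty proper vertex set with $|\delta(X)|\leq3$, either $X$ or its complement is a single vertex of degree 3. A cubic graph with property $(*)$ is 3-edge-connected and cyclically 4-edge-connected. We will use the observation that
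\begin{equation}\label{eq:forest}
|\delta(Y)|\geq|Y|+2\quad\textrm{if $Y\neq\emptyset$ consists of vertices of degree 3 and induces a forest.}
\end{equation}
For instance, $P$ has property $(*)$, since a set of at most five of its vertices induces a forest or a 5-cycle.

Let $\Gamma=P-\{x_0,y_0\}$, the piece of $P$ used in the dot product of Isaacs \cite{Is}. Its vertices $x_1,x_4,y_2,y_3$ have degree 2, and we call them its \textit{ports}. To \textit{expand} a vertex of degree 4 is to replace it by a copy of $\Gamma$, attaching its four edges to the four ports.

\begin{lemma}\label{lem:expand}
Expanding a vertex $\gamma$ of a simple graph $B$ with property $(*)$ gives a simple graph with property $(*)$.
\end{lemma}

\begin{proof}
Simplicity is clear. Let $X$ be a nonempty proper vertex set of the new graph with $|\delta(X)|\leq3$. If $\Gamma$ lies on one side, then $\delta(X)$ is a cut of $B$, and we are done because $\gamma$ has degree 4.

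Otherwise, after complementing $X$ if necessary, $Y=X\cap V(\Gamma)$ contains $k\leq2$ ports. Let $\ell$ be the number of edges between $Y$ and $V(\Gamma)\setminus Y$. The cut of $Y$ in $P$ has $k+\ell$ edges. So $k+\ell\geq3$, and $k+\ell\geq4$ if $|Y|\geq2$. It follows that $\ell\geq2$. If $X=Y$, then $k+\ell=|\delta(X)|\leq3$ and so $|X|=1$, as required.

Suppose that $X'=X\setminus Y$ is nonempty, and let $k'\leq k$ be the number of edges between $X'$ and $Y$. Then
\[|\delta(X')|\leq|\delta(X)|-\ell+k'\leq3-\ell+k'\leq3.\]
The set $X'$ is a vertex set of $B$ that avoids $\gamma$, so it is a single vertex of degree 3. Hence $k'=\ell=2$, and this vertex is joined twice to $\gamma$ in $B$. This contradicts simplicity.
\end{proof}

\begin{theorem}\label{th:cubic}
For every $m\geq2$ there is a simple, cyclically 4-edge-connected cubic graph $G_m$ on $10m$ vertices that has a positive irreducible admissible weight with largest entry $m+1$.
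\end{theorem}

\begin{proof}
We first define a weighted digraph $B_m$. Its vertices are, in this order,
\begin{equation}\label{eq:order}
u,\ \sigma_1,\ldots,\sigma_{m-1},\ \gamma_1,\ldots,\gamma_m,\ \tau_2,\ldots,\tau_m,\ v.
\end{equation}
Its arcs are as follows.
\[\begin{array}{l|l}
\textrm{arcs}&\textrm{weights}\\\hline
f:\ v\to u&m+1\\
u\to\gamma_1\to\cdots\to\gamma_m\to v&1,1,\ldots,1\\
u\to\sigma_1\to\cdots\to\sigma_{m-1}\to\gamma_m&m,m-1,\ldots,1\\
\gamma_1\to\tau_2\to\cdots\to\tau_m\to v&1,2,\ldots,m\\
\sigma_j\to\gamma_j\quad(1\leq j\leq m-1)&1\\
\gamma_j\to\tau_j\quad(2\leq j\leq m)&1
\end{array}\]
These weights form a circulation: at each vertex the entering and leaving weights have the same sum. Every arc except $f$ points forward in \eqref{eq:order}. The underlying graph is simple. Each $\gamma_j$ has two entering and two leaving arcs, all of weight 1, and the other $2m$ vertices have degree 3.

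Let $G_m$ be obtained by expanding each $\gamma_j$ to a copy $\Gamma_j$ of $\Gamma$, with the entering arcs attached to $x_1,x_4$ and the leaving arcs to $y_2,y_3$. This is a cubic graph on $10m$ vertices. Let $\p$ be given by the table on the arcs and by $\w$ inside each $\Gamma_j$. At every vertex one weight is the sum of the other two.

\medskip\noindent\textit{Connectivity.} By Lemma \ref{lem:expand}, it suffices to show that $B_m$ has property $(*)$. Its edges are partitioned into the cycle $Z=u\gamma_1\cdots\gamma_mv$, the tree $T_\sigma$ of edges that meet some $\sigma_j$, and the tree $T_\tau$ of edges that meet some $\tau_j$. A cut meets $Z$ in an even number of edges. So a cut with at most three edges misses one of $Z,T_\sigma,T_\tau$, and one of its sides avoids all the vertices of that subgraph. This side is contained in
\[\{\sigma_1,\ldots,\sigma_{m-1},\tau_2,\ldots,\tau_m\},\quad\{\tau_2,\ldots,\tau_m,v\},\quad\textrm{or}\quad\{u,\sigma_1,\ldots,\sigma_{m-1}\},\]
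respectively. Each of these sets induces a forest, so the side is a single vertex by \eqref{eq:forest}.

\medskip\noindent\textit{Admissibility.} The sum of $\p$ at each vertex is even. Let $D$ be a cut of $G_m$ and $e\in D$. Since $|D|\geq3$ and all weights are positive, the inequality for $e$ holds if $p(e)\leq2$. Otherwise $e$ is an arc of $B_m$. Extend the circulation of $B_m$ to $G_m$ by sending one unit along each of $x_1x_2y_2$ and $x_4x_3y_3$ in every $\Gamma_j$. The flow on each edge is at most its weight, with equality on $e$. The net flow across $D$ is zero, so $p(e)\leq p(D\setminus\{e\})$.

\medskip\noindent\textit{Irreducibility.} Let $\q$ be a part of $\p$. Let $X$ be a nonempty proper initial segment of \eqref{eq:order}, with $\gamma_j$ read as $V(\Gamma_j)$. The only arc entering $X$ is $f$, so $\delta(X)$ is tight at $f$ for $\p$. By Lemma \ref{lem:tight},
\begin{equation}\label{eq:segment}
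q(f)=q(\delta(X)\setminus\{f\}).
\end{equation}
Thus the net flow of $\q$ out of every initial segment is zero. Comparing consecutive segments shows that $\q$ restricts to a circulation on $B_m$.

Fix $j$, and define a weight $\widehat{\q}$ on $P$ as follows. On $\Gamma$ it copies $\q$ from $\Gamma_j$. On $x_0x_1$, $x_0x_4$, $y_0y_2$, $y_0y_3$ it takes the values of the arcs at the corresponding ports. On $s_0$ it takes the total value entering $\Gamma_j$, which is also the total value leaving it. Then $\widehat{\q}$ satisfies the hypothesis of Lemma \ref{lem:petersen}, at $x_0$ and $y_0$ by definition and at the other vertices by Lemma \ref{lem:tight}. The same construction applied to $\p-\q$ gives $\w-\widehat{\q}$.

We claim that $\widehat{\q}\neq\mathbf{d}_i$ for all $i$. Suppose first that $\widehat{\q}=\mathbf{d}_i$ with $i\neq0$. One 5-cycle of $\mathbf{d}_i$ contains $s_0$, so the other lies inside $\Gamma_j$. The only edge that leaves the latter cycle and has positive value under $\q$ is $s_i$. This contradicts the admissibility of $\q$.

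Suppose next that $\widehat{\q}=\mathbf{d}_0$. Let $X$ be the segment preceding $\gamma_j$, and let $X^+$ consist of $X$ and the vertices $x_1,y_1,y_4,x_4$ of $\Gamma_j$. In passing from $\delta(X)$ to $\delta(X^+)$ we lose the two arcs entering $\Gamma_j$, each of value 1. We gain the edges $x_1x_2$, $x_4x_3$, $y_1y_3$, $y_4y_2$, each of value 0. By \eqref{eq:segment},
\[q(\delta(X^+)\setminus\{f\})=q(f)-2.\]
Since $f\in\delta(X^+)$, this again contradicts admissibility, and the claim follows.

The claim applies equally to $\p-\q$. By Lemma \ref{lem:petersen}, on $\Gamma_j$ and its four arcs $\q$ agrees either with $\mathbf{0}$ or with $\p$. Consecutive copies share an arc, so the same alternative holds for all $j$. After replacing $\q$ by $\p-\q$ if necessary, it is the first. Now $\q$ is a circulation supported on the path $\sigma_{m-1}\cdots\sigma_1uv\tau_m\cdots\tau_2$, and so $\q=\mathbf{0}$.
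\end{proof}

Theorem \ref{th:cubic} disproves \eqref{eq:conj}. It also shows that redundant rows can raise the $t$-value without bound. The code $C(G_m)$ has length $n=15m$. Its vertex-edge incidence matrix has $t\leq2$ \cite[Example 3.1]{KS}, while every exact matrix of the same code has $t\geq n/15+1$.

The same use of the Petersen graph shows that even the irreducible weights with small entries are hard to recognize. The input below is the graph, not the exponentially large matrix $H(G)$. The proof passes through the problem of finding a nonconstant solution of a Boolean system, a type of problem studied in \cite{CH}.

\begin{theorem}\label{th:hard}
Given a cubic graph and an admissible weight on it with values in $\{1,2\}$, it is coNP-complete to decide whether the weight is irreducible.
\end{theorem}

\begin{proof}
Admissibility can be tested by a parity check at each vertex and a minimum cut computation for each edge. So a part other than $\mathbf{0}$ and the weight itself certifies reducibility, and the problem is in coNP.

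For hardness we use \textsc{One-in-Three 3SAT} without negated variables, which is NP-complete \cite[Problem LO4]{GJ}. Given an instance, introduce new unknowns $T$ and $F$, an unknown $\bar\xi$ for each variable $\xi$, and an unknown $\eta$ for each clause $\{\xi_1,\xi_2,\xi_3\}$. Consider the $0/1$ solutions of the integer equations
\begin{equation}\label{eq:system}
\xi+\bar\xi=T+F,\qquad \xi_1+\xi_2=\eta+F,\qquad \eta+\xi_3=T+F.
\end{equation}
The solutions are closed under complementation. A solution with $T=F$ is constant. The solutions with $T=1$ and $F=0$ correspond to the assignments with $\xi_1+\xi_2+\xi_3=1$ in every clause. So the instance is satisfiable if and only if \eqref{eq:system} has a nonconstant solution.

We build a digraph whose arcs are labeled by unknowns. Each equation gets two \textit{free} nodes. At the first, two entering arcs are labeled by the unknowns on the left and two leaving arcs by those on the right. At the second, the sides are exchanged. An unknown with $d$ occurrences now labels $d$ arcs that need a tail and $d$ arcs that need a head. Give it a directed cycle of $d$ \textit{rigid} nodes, which is a loop if $d=1$, and label the arcs of this cycle by the same unknown. Let each of these nodes supply one missing tail and one missing head. Every node now has two entering and two leaving arcs.

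Replace each node by an \textit{entry} vertex, which receives the entering arcs, and an \textit{exit} vertex, which sends the leaving arcs. Give every arc weight 1. At a free node, join the entry to the exit by an edge of weight 2. At a rigid node, insert a copy of $P-s_0$ weighted by $\w$, and join $x_0$ to the entry and $y_0$ to the exit by two \textit{connecting} edges of weight 2. This produces a cubic graph with a weight $\p$ in polynomial time.

A solution of \eqref{eq:system} defines a weight $\q$ as follows. Each arc takes the value of its label. The edge inside a free node takes the total entering value. On the edges inserted at a rigid node, $\q$ is $\mathbf{0}$ or $\p$ according as the unknown is 0 or 1. The sum of $\q$ at each vertex is even. The arcs of value 1 form a circulation, so they decompose into directed cycles. Since $P-s_0$ is 2-edge-connected, every edge of the support of $\q$ lies on a cycle of the support. Thus $\q$ is admissible by Lemma \ref{lem:bridgeless}. The all-one solution gives $\p$, and complementing a solution replaces $\q$ by $\p-\q$. Hence $\p$ is admissible, and it is reducible if there is a nonconstant solution.

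Conversely, let $\q$ be a part of $\p$. By Lemma \ref{lem:tight}, at each vertex the value of $\q$ on the edge of weight 2 is the sum of its other two values. At a rigid node the two connecting edges form a cut, so they have the same value. Placing this value on $s_0$ gives a weight $\widehat{\q}$ on $P$ to which Lemma \ref{lem:petersen} applies. If $\widehat{\q}=\mathbf{d}_i$, then one of the 5-cycles of $\mathbf{d}_i$ avoids the edge $s_0$. This is a cycle of our graph with exactly one edge of positive value leaving it, which is impossible. The same holds for $\w-\widehat{\q}$, so $\widehat{\q}$ is $\mathbf{0}$ or $\w$.

It follows that the arcs at a rigid node have a common value, and therefore so do all arcs with a given label. By tightness at the free nodes, these values solve \eqref{eq:system}, and $\q$ is the weight defined by this solution. If $\q$ is neither $\mathbf{0}$ nor $\p$, then the solution is nonconstant.
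\end{proof}

\section{Examples}

We close with three examples. The first writes out the smallest graph of Theorem \ref{th:cubic}. The second examines the vectors of Theorem \ref{th:main}, and the third shows that Proposition \ref{prop:upper} needs exactness.

\begin{example}
The graph $G_2$ has 20 vertices. Take two copies of $\Gamma$ weighted by $\w$, the second with primed labels, and four more vertices $u,v,\sigma,\tau$. Add the following ten edges.
\[\begin{array}{c|l}
\textrm{weight}&\textrm{edges}\\\hline
3&uv\\
2&u\sigma,\ \tau v\\
1&ux_1,\ \sigma x_4,\ y_2x_1',\ \sigma x_4',\ y_3\tau,\ y_3'\tau,\ y_2'v
\end{array}\]
This weight is admissible and irreducible, and it has an entry equal to 3. It is therefore a counterexample to \eqref{eq:conj}.
\end{example}

\begin{example}
Let $\p$ be one of the vectors in the proof of Theorem \ref{th:main}. Each $\w-\mathbf{d}_i$ is an 8-cycle of $P$, and these five cycles add up to $2\w$. On the $k$th copy of $K_4$, the vector $\p$ is the sum of the codewords with supports $\{h_{k+1},a_k,g_k\}$ and $\{h_{k+1},h_k,b_k,g_k\}$ and of $k-1$ copies of the codeword with support $\{h_{k+1},h_k,z_k\}$. On the remaining check it is a sum of words of weight 2. By Lemma \ref{lem:glue}, $2\p$ is a sum of codewords of $C_m$, and so it arises from disjoint copies of the Tanner graph of $H_m$. Yet $\p$ itself is not a sum of pseudocodewords from covers of degree $m$ or less.
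\end{example}

\begin{example}
Take $n=2k+1$ bits $z_0,z_0',\ldots,z_{k-1},z_{k-1}',z_k$, with checks $\{z_i,z_i'\}$ and $\{z_{i+1},z_i,z_i'\}$ for $0\leq i<k$. Give each bit with index $i$ the value $2^i$. Every check is tight at the bit listed first, so this is a pseudocodeword. By Lemma \ref{lem:tight}, a part is determined by its value at $z_0$, which is 0 or 1. The pseudocodeword is therefore irreducible, and $t\geq2^{(n-1)/2}$. Without exactness, the $t$-value can be exponential in the length.
\end{example}

\end{document}
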